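\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Sharp approximation thresholds for moment-based globalized distributionally robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much conservatism is unavoidable when a moment-based globalized distributionally robust counterpart (GDRC) has to be solved in polynomial time. The constraint function is any maximum of affine functions, the distance function is jointly convex in the mean and the covariance, and support information is allowed. We construct one convex system which is safe for the GDRC, and we bound its tightness factor independently of the dimension. The factor is $5/3$ when the information on the mean is symmetric, $2$ for every separable distance function, $(1+\sqrt5)/2$ for even constraint functions, and $3$ under symmetric support information. Unless P$=$NP, no polynomial-time method improves any of these four constants. The first three lower bounds already hold when the mean lies in a box and the covariance is the identity. We also find the exact threshold for each degree of asymmetry. Ellipsoidal mean information admits a polynomial-time approximation scheme, whereas without symmetry even the factor $k^{1-\eps}$ is NP-hard in dimension $k$.

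\medskip\noindent{\bf Key words and phrases:} Distributionally robust optimization; Moment information; Safe approximation; Hardness of approximation.
\end{abstract}

\section{Introduction}
The data of an optimization problem are seldom known exactly. Robust optimization (RO) protects a decision against all data in a given set, and distributionally robust optimization (DRO) protects it against all distributions in a given family \cite{BGN,KSW}. When the resulting constraint is intractable, it is replaced by a safe approximation. The price is measured by the tightness factor, the amount by which the uncertainty must be enlarged before every rejected decision is really infeasible. The matrix cube theorem of Ben-Tal and Nemirovski \cite{BN} is a classical bound of this kind.

Families described by the mean and the covariance go back to Scarf \cite{S}. If both moments are known, the worst-case expectation of a maximum of affine functions is the value of a semidefinite program, see \cite{BDNT,KSW}. In practice the moments are uncertain too. El Ghaoui et al.\ \cite{EOO} treated uncertain moments for the Value-at-Risk, and Natarajan et al.\ \cite{NSU} for piecewise linear utilities of a portfolio return. Delage and Ye \cite{DY} obtained tractability for general losses by bounding the second moment about the \emph{estimated} mean. Nguyen et al.\ \cite{NSFK} obtained it for Gelbrich balls, and noted that the results for box-type confidence sets are limited to special risk measures. NP-hardness is known when second moments are prescribed on a restricted support \cite{BP,UPN} and when the loss has exponentially many pieces \cite{BDNT}.

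Globalization was introduced in RO by Ben-Tal et al.\ \cite{BBN,BBHV}. It lowers conservatism by tolerating a violation which grows with the distance from a normal range. Li and Kwon \cite{LK} penalized deviations of moments in this spirit, and Ding, Huang and Wang \cite{DHW} formulated the moment-based GDRC. Versions based on the Wasserstein distance and on core sets followed \cite{LCW,LX}. Under second order information, \cite{DHW} treats losses that depend on one linear form of the random vector, with a separable distance function or one special jointly convex function. It describes nonseparable distance functions as difficult, and it leaves open both general convex losses and the combination of second order and support information.

These questions share one obstacle. Mixing two distributions with different means increases the covariance. Hence a convex set of means and covariances does not define a convex set of distributions, and duality need not be exact. In fact the system in \cite[Theorem 3.1]{DHW}, stated there as an equivalent form, is only a safe approximation (Example \ref{ex}). Our purpose is to find the smallest tightness factor that any polynomial-time method can guarantee. If P$\ne$NP, the answer is as follows.

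\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Class of GDRCs & Threshold & Theorems\\ \hline
Jointly convex distance, symmetric in the mean & $5/3$ & \ref{upper}, \ref{box}\\
Separable distance & $2$ & \ref{upper}, \ref{box}\\
Jointly convex distance, even constraint function & $(1+\sqrt5)/2$ & \ref{upper}, \ref{box}\\
Symmetric support, covariance bounded from above & $3$ & \ref{upper}, \ref{supp}\\
Ellipsoidal mean sets, separable radial distance & $1$ & \ref{ptas}\\
Jointly convex distance or support without symmetry & at least $k^{1-\eps}$ & \ref{nosym}\\ \hline
\end{tabular}
\end{center}

The first four thresholds are attained by one explicit convex system. The result has content even without globalization. For example,
\[
\sup\Big\{E\big[\max_i b_i^T\xi\big]:\ E\xi\in[-1,1]^k,\ \Cov\xi=I\Big\}
\]
is approximated within the factor $5/3$ by a semidefinite program, and every smaller factor is NP-hard. We know of no earlier sharp threshold for DRO with an uncertain mean and a centered covariance.

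The paper proceeds as follows. Section 2 defines the GDRC and its tightness factor. Section 3 constructs the convex system, and Section 4 proves that its factors are optimal. Section 5 treats ellipsoidal and asymmetric information. Section 6 gives a numerical example and Section 7 concludes.

\medskip\noindent{\bf Notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors, and $\mathbb S^k$, $\mathbb S^k_+$ for the symmetric and the positive semidefinite matrices. The support function of $K$ is $\delta^*(\cdot|K)$. A star denotes the convex conjugate, so that
\[
\Pi^*(b;Q)=\sup_{\mu,\Sigma}\{b^T\mu+\tr(Q\Sigma)-\Pi(\mu,\Sigma)\}.
\]
All random vectors have finite second moments. The first lemma is a form of classical moment duality \cite{I}. We prove it because we need singular $\Sigma$.

\begin{lemma}\label{dual}
Let $C\ni0$ be closed and convex, let $f$ be a maximum of finitely many affine functions, and put $\Gamma(t,Q)=\sup_{\eta\in C}\{f(\eta)-t^T\eta-\eta^TQ\eta\}$. For every $\Sigma\succeq0$,
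\[
\sup\{Ef(\eta):\eta\in C,\ E\eta=0,\ E\eta\eta^T\preceq\Sigma\}=\inf_{t,\;Q\succ0}\{\tr(Q\Sigma)+\Gamma(t,Q)\}.
\]
\end{lemma}
\begin{proof}
Let $F(y,M)$ be the supremum under $\eta\in C$, $E\eta=y$ and $E\eta\eta^T\preceq M$. This is a proper concave function. If $(y_n,M_n)\to(y,M)$, nearly optimal laws have bounded second moments, so a subsequence converges weakly to a law on $C$. Uniform integrability carries $E\eta$ and $Ef(\eta)$ to the limit, and Fatou's lemma gives $E\eta\eta^T\preceq M$. Thus $F$ is upper semicontinuous, and the Fenchel--Moreau theorem yields
\[
F(0,\Sigma)=\inf_{t,Q}\Big\{\tr(Q\Sigma)+\sup_{y,M}[F(y,M)-t^Ty-\tr(QM)]\Big\}.
\]
Since $F$ is nondecreasing in $M$, the inner supremum is $+\infty$ unless $Q\succeq0$. For $Q\succeq0$ it equals $\Gamma(t,Q)$. Replacing $Q$ by $Q+\eps I$ costs at most $\eps\tr\Sigma$.
\end{proof}

The second lemma is the hardness of label cover. It follows from the PCP theorem \cite{ALMSS} and parallel repetition \cite{R}; for the regular form see \cite{F}.

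\begin{lemma}\label{LC}
For every $\delta>0$ there are finite sets $\Lambda_L,\Lambda_R$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $L,R$ and a map $\sigma_{ij}:\Lambda_L\to\Lambda_R$ for each edge $ij$. Labels $l_i\in\Lambda_L$, $r_j\in\Lambda_R$ satisfy this edge if $\sigma_{ij}(l_i)=r_j$. One has to distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies at most a fraction $\delta$ of them.
\end{lemma}

\section{The GDRC and its tightness factor}
We consider the constraint function
\[
g(x,\xi)=\max_{i\in[m]}\{a_i(x)+b_i(x)^T\xi\},\qquad \xi\in\R^k,
\]
where $a_i$ and $b_i$ are affine in the decision $x$. The functions used in \cite[Sections 3 and 4]{DHW} are those with $b_i(x)=c_iw(x)$ for scalars $c_i$. After a translation, the estimated mean is $\mu_0=0$.

Let $K\ni0$ be a closed convex support set, possibly $\R^k$. Let $\mathcal U_2\subset\mathcal U_1\subset K\times\mathbb S^k_+$ be nonempty compact convex sets. They contain the normal and the physically possible moments, respectively. For a finite, nonnegative, jointly convex and lower semicontinuous distance function $H$, put
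\[
\Pi(\mu,\Sigma)=\min_{(\mu',\Sigma')\in\mathcal U_2}H\big((\mu,\Sigma),(\mu',\Sigma')\big)\quad\text{on }\mathcal U_1,\qquad \Pi=+\infty\quad\text{elsewhere}.
\]
We only use that $\Pi$ is finite, convex and lower semicontinuous on $\mathcal U_1$. Ordinary DRO is the case $\Pi=0$ on $\mathcal U_1$. In \cite{DHW} the sets are products, and two types of functions appear:
\[
{\rm(C1)}\quad \Pi=\phi(\mu)+\psi(\Sigma)\ \text{ with }\phi\ge\phi(0)=0,\qquad\quad
{\rm(C2)}\quad \Pi=c\,\mu^T\Sigma^{-1}\mu\ \text{ on }\mathcal U_1 .
\]

For $\rho\ge1$ define
\begin{equation}\label{V}
V_\rho(x)=\sup\big\{E\,g(x,\rho\xi)-\Pi(E\xi,\Cov\xi):\ \xi\in K\text{ almost surely}\big\}.
\end{equation}
The GDRC is the constraint $V_1(x)\le0$. The constraint $V_\rho(x)\le0$ is the same GDRC with all deviations from $\mu_0$ multiplied by $\rho$. This scales the errors of the mean, the standard deviations and the support. Following \cite{BGN,BN}, we call $\widehat V$ a \emph{safe approximation with tightness factor $\rho$} if $V_1\le\widehat V\le V_\rho$. In that case
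\begin{equation}\label{sand}
\{x:V_\rho(x)\le0\}\subset\{x:\widehat V(x)\le0\}\subset\{x:V_1(x)\le0\}.
\end{equation}
Our lower bounds concern the following problem.

\medskip\noindent $\Gap(\rho)$: given rational data and $x$, distinguish $V_1(x)\ge1$ from $V_\rho(x)\le-1$.

\medskip\noindent A membership test for any set lying between the two outer sets in \eqref{sand} solves $\Gap(\rho)$. So its hardness excludes polynomial-time approximations of every form.

We study three classes of GDRCs.
\begin{itemize}
\item[(S$_s$)] $K=\R^k$, and $\Pi(-s\mu,\Sigma)\le\Pi(\mu,\Sigma)$ for all $\mu,\Sigma$. Here $0\le s\le1$.
\item[(E)] $K=\R^k$, and $g(x,-\xi)=g(x,\xi)$ for all $x,\xi$.
\item[(K$_s$)] $-sK\subset K$, and $\max\{\Pi(0,\Sigma'),\Pi(\mu,\Sigma')\}\le\Pi(\mu,\Sigma)$ whenever $0\preceq\Sigma'\preceq\Sigma$. Here $0<s\le1$.
\end{itemize}
Without support information, (C1) and (C2) always satisfy (S$_0$). Condition (S$_1$) holds whenever $\mathcal U_1$, $\mathcal U_2$ and $H$ are invariant under reflection of the means. In (K$_s$) the covariance information acts as an upper bound. Such a condition is natural, since moment problems with prescribed second moments and support are hard even for a known mean \cite{BP}.

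Let $\tau_s\in[0,1/2]$ be the nonnegative root of
\begin{equation}\label{tau}
\tau^2=s(1-\tau-\tau^2),
\end{equation}
and define
\begin{equation}\label{rho}
\rho^*=\frac{2+\tau_s}{1+\tau_s}\ \text{ for (S$_s$)},\qquad
\rho^*=\frac{1+\sqrt5}2\ \text{ for (E)},\qquad
\rho^*=2+\frac1s\ \text{ for (K$_s$)}.
\end{equation}
Since $\tau_1=1/2$ and $\tau_0=0$, the values for (S$_1$), (S$_0$) and (K$_1$) are $5/3$, $2$ and $3$.

\section{GDRC with a jointly convex distance function under second order moment and support information}
Let $\widehat V(x)$ be the infimum of $v$ subject to the following system for all $i,j\in[m]$:
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
a_i(x)-r_i+r_j+\Pi^*(b_i(x);Q_i)+\delta^*(\lambda_{ij}|K)+\delta^*(-\lambda_{ij}|K)+\gamma_{ij}\le v,\\[2mm]
\begin{pmatrix}4\gamma_{ij}&(b_j(x)-t_i-\lambda_{ij})^T\\ b_j(x)-t_i-\lambda_{ij}&Q_i\end{pmatrix}\succeq0.
\end{array}\right.
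\end{equation}
The variables are $v,r_i,\gamma_{ij}\in\R$, $t_i,\lambda_{ij}\in\R^k$ and $Q_i\in\mathbb S^k$. If $K=\R^k$, then $\lambda_{ij}=0$. The system is jointly convex in these variables and $x$, and it does not depend on $s$. It is a semidefinite program of polynomial size whenever $\Pi^*$ and $\delta^*(\cdot|K)$ have such representations, as they do in all instances of Section 4.

\begin{thm}\label{upper}
We always have $V_1\le\widehat V$, with equality if $K=\R^k$ and the mean is known. Under each of the conditions {\rm(S$_s$)}, {\rm(E)} and {\rm(K$_s$)},
\[
V_1(x)\le\widehat V(x)\le V_{\rho^*}(x)\qquad\text{for all }x.
\]
\end{thm}

\begin{proof}
We fix $x$ and omit it. Let $C$ be the closure of $K-K$, so that $\delta^*(\lambda|C)=\delta^*(\lambda|K)+\delta^*(-\lambda|K)$.

\emph{Step 1: safety.} Take a solution of \eqref{sys} and a random vector $\xi\in K$ with moments $(\mu,\Sigma)\in\mathcal U_1$. Put $\eta=\xi-\mu\in C$, and let $J$ be the first index attaining the maximum in $g(\xi)$. Testing the matrix inequality on the vector $(-1/2,\eta)$ gives, for every $i$,
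\[
b_J^T\eta\le t_i^T\eta+\delta^*(\lambda_{iJ}|C)+\gamma_{iJ}+\eta^TQ_i\eta .
\]
Take expectations. Then use the first line of \eqref{sys} with $j=J$, together with $\Pi^*(b_i;Q_i)\ge b_i^T\mu+\tr(Q_i\Sigma)-\Pi(\mu,\Sigma)$. This gives
\[
a_i-r_i+b_i^T\mu+E[r_J+b_J^T\eta]-\Pi(\mu,\Sigma)\le v .
\]
Multiply by $P(J=i)$ and sum over $i$. The terms in $r$ cancel, and $Eg(\xi)-\Pi(\mu,\Sigma)\le v$ remains. Hence $V_1\le\widehat V$.

\emph{Step 2: separating the mean from the fluctuation.} Fix $r$. The blocks of \eqref{sys} with different $i$ then share only $v$. Apply the notation of Lemma \ref{dual} to $f(\eta)=\max_j\{r_j+b_j^T\eta\}$. For $Q\succ0$, Fenchel duality gives
\[
\Gamma(t,Q)=\max_j\min_\lambda\Big\{r_j+\delta^*(\lambda|C)+\tfrac14(b_j-t-\lambda)^TQ^{-1}(b_j-t-\lambda)\Big\}.
\]
By the Schur complement, block $i$ is feasible whenever $v$ exceeds
\[
\inf_{t,\,Q\succ0}\ \max_{(\mu,\Sigma)\in\mathcal U_1}\big\{a_i-r_i+b_i^T\mu-\Pi(\mu,\Sigma)+\tr(Q\Sigma)+\Gamma(t,Q)\big\}.
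\]
The expression in braces is finite, convex and continuous in $(t,Q)$. It is concave and upper semicontinuous on the compact set $\mathcal U_1$. Sion's minimax theorem and Lemma \ref{dual} give
\begin{equation}\label{gen}
\widehat V\le\max_i\ \sup_{\mu,\Sigma,\eta}\big\{a_i-r_i+b_i^T\mu+Ef(\eta)-\Pi(\mu,\Sigma)\big\},
\end{equation}
where $(\mu,\Sigma)\in\mathcal U_1$, $\eta\in C$, $E\eta=0$ and $E\eta\eta^T\preceq\Sigma$.

If $K=\R^k$, we may assume $E\eta\eta^T=\Sigma$, because adding independent centered normal noise does not decrease $Ef(\eta)$. If moreover $\mu$ is known, the choice $r_j=a_j+b_j^T\mu$ turns \eqref{gen} into $\widehat V\le V_1$.

In general, let $\rho=\rho^*$ and $1/\rho+1/\rho'=1$. Choose $r_j=a_j/\rho'$. Then \eqref{gen} becomes
\begin{equation}\label{W}
\widehat V\le\sup_{\mu,\Sigma,\eta}\{G(\mu,\eta)-\Pi(\mu,\Sigma)\},\qquad
G(\mu,\eta)=\frac1\rho\,g(\rho\mu)+\frac1{\rho'}\,Eg(\rho'\eta).
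\end{equation}

\emph{Step 3: constructing distributions.} Fix $\mu,\Sigma,\eta$ in \eqref{W}. It suffices to bound $G(\mu,\eta)$ by a convex combination of values $Eg(\rho\xi)$ with $\xi\in K$ and $\Pi(E\xi,\Cov\xi)\le\Pi(\mu,\Sigma)$.

Assume (S$_s$) with $s>0$. Put $\tau=\tau_s$ and $\theta=1/(2-\tau-\tau^2)\in(0,1)$. By \eqref{tau},
\begin{equation}\label{id}
\theta(1-\tau^2)=\theta\tau+1-\theta=\frac1\rho,\qquad \theta\tau^2=(1-\theta)s,\qquad \theta\tau^2+1-\theta=\frac1{\rho'}.
\end{equation}
Let $\chi\in\{0,1\}$ be independent of $\eta$ with $P(\chi=1)=\tau^2$. Define
\[
\xi_1=\mu+\chi\eta/\tau,\qquad \xi_2=-s\mu+\eta .
\]
Their moments are $(\mu,\Sigma)$ and $(-s\mu,\Sigma)$, and
\begin{align*}
&\theta Eg(\rho\xi_1)+(1-\theta)Eg(\rho\xi_2)\\
&\qquad=\frac1\rho g(\rho\mu)+E\Big[\theta\tau^2g\big(\rho(\mu+\eta/\tau)\big)+(1-\theta)g\big(\rho(-s\mu+\eta)\big)\Big].
\end{align*}
By \eqref{id}, the two weights in the bracket add up to $1/\rho'$, and the weighted sum of the two arguments is $\eta$. By convexity, the right-hand side is at least $G(\mu,\eta)$.

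Assume (S$_0$), so that $\rho=\rho'=2$. Take $\xi_1=\mu+\eta$ and $\xi_2=\eta$ with equal weights. Jensen's inequality gives $Eg(2\xi_1)\ge g(2\mu)$, as required.

Assume (E), so that $\rho'=\rho^2$. Let $\chi$ be independent of $\eta$, with $P(\chi=0)=1/\rho$ and $P(\chi=1)=P(\chi=-1)=1/(2\rho')$. Then $\xi=\mu+\rho\chi\eta$ has moments $(\mu,\Sigma)$. As $g$ is even and convex,
\[
Eg(\rho\xi)=\frac1\rho g(\rho\mu)+\frac1{2\rho'}E\big[g(\rho'\eta+\rho\mu)+g(\rho'\eta-\rho\mu)\big]\ge G(\mu,\eta).
\]

Assume (K$_s$). Then $C\subset(1+1/s)K=(\rho-1)K$. Take the constant $\xi_1=\mu$ and $\xi_2=\eta/(\rho-1)$, with weights $1/\rho$ and $1/\rho'$. Both lie in $K$, their means are $\mu$ and $0$, and their covariances are at most $\Sigma$. Since $\rho\xi_2=\rho'\eta$, the combination equals $G(\mu,\eta)$.
\end{proof}

Step 3 uses only the convexity of $g$, and convexity also gives $Eg(\mu+\eta)\le G(\mu,\eta)$. So the supremum in \eqref{W} lies between $V_1$ and $V_{\rho^*}$ for \emph{every} finite constraint function that is convex in $\xi$. For separable distance functions the system simplifies.

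\begin{cor}\label{sep}
If $K=\R^k$ and $\Pi=\phi(\mu)+\psi(\Sigma)$, then $\widehat V(x)$ is the infimum of $v$ subject to
\[
a_i(x)+\phi^*(b_i(x))+\psi^*(Q)+\gamma_i\le v,\qquad
\begin{pmatrix}4\gamma_i&(b_i(x)-t)^T\\ b_i(x)-t&Q\end{pmatrix}\succeq0,\qquad i\in[m].
\]
\end{cor}
\begin{proof}
A solution of this system solves \eqref{sys} with $Q_i=Q$, $t_i=t$ and $\gamma_{ij}=-r_j=\gamma_j$. Conversely, given a solution of \eqref{sys}, let $i_0$ maximize $a_i-r_i+\phi^*(b_i)$. Take $Q=Q_{i_0}$, $t=t_{i_0}$ and $\gamma_j=\gamma_{i_0j}$.
\end{proof}

For $b_i=c_iw$, the system in \cite[Theorem 3.1]{DHW} provides scalars $z>0$, $t_0$ and a matrix $Q\succeq ww^T/(4z)$ with
\[
a_i+\phi^*(c_iw)+\psi^*(Q)+z\big(c_i-t_0/(2z)\big)^2\le0 .
\]
This is a solution in Corollary \ref{sep} with $v=0$, $t=t_0w/(2z)$ and $\gamma_i=z(c_i-t_0/(2z))^2$. Thus that system is safe, and \eqref{sys} is never more conservative. Neither is exact.

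\begin{example}\label{ex}
Let $k=1$, $g=|\xi|-x$ and $\mathcal U_1=\mathcal U_2=[-1,1]\times\{1\}$. Then $E|\xi|\le\sqrt{1+\mu^2}\le\sqrt2$, with equality for a law on $\{\pm\sqrt2\}$. So $V_1(x)=\sqrt2-x$. Corollary \ref{sep} gives
\[
\widehat V(x)=\inf_{t,\,Q>0}\Big\{1+Q+\frac{(1+|t|)^2}{4Q}\Big\}-x=2-x .
\]
Every $x\in[\sqrt2,2)$ satisfies the GDRC and is rejected by both systems.
\end{example}

\section{Optimality of the tightness factors}
We first convert label cover into a statement about probability vectors. The construction uses the biased long code, as in Dinur and Safra \cite{DS}, and decodes by squared Fourier coefficients, as in H\aa stad \cite{H}. The passage to tuples resembles the fortification of Moshkovitz \cite{M}. For a probability vector $\nu$ we write $\nu(T)=\sum_{j\in T}\nu_j$.

\begin{lemma}\label{gadget}
Fix a rational $\eps\in(0,1)$. Let rational probability vectors $\omega,\nu_{ul}\in\R^d$ $(u\in[n],\ l\in[q])$ be given, where $n\ge\eps^{-2}$ is a perfect square and
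\begin{equation}\label{small}
\|\omega\|_2^2+\sum_{u,l}\|\nu_{ul}\|_2^2\le\eps^2 .
\end{equation}
It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[\rm(Y)] There are $T\subset[d]$ and labels $l(u)$ with $\omega(T)=\eps$ and $\nu_{u,l(u)}(T)=1$ for all $u$.
\item[\rm(N)] For every $y\in[-1,1]^d$, the set $\mathcal B(y)=\{u:\max_l|(\nu_{ul}-\omega)^Ty|>\eps\}$ has at most $\eps n$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Take an instance of Lemma \ref{LC} with $\delta=\eps^5/4$ and $|L|\ge2$. Fix an even integer $N\ge4\eps^{-4}$.

The coordinates are the pairs $(j,f)$ with $j\in R$ and $f\in\{0,1\}^{\Lambda_R}$. Under $\omega$, the vertex $j$ is uniform and the bits of $f$ are independently equal to $1$ with probability $\eps$. For $i\in L$ and $l\in\Lambda_L$, define $\nu^0_{il}$ by choosing a uniform neighbor $j$ of $i$, and then choosing $f$ as before conditionally on $f(\sigma_{ij}(l))=1$. For tuples $u=(i_1,\dots,i_N)\in L^N$ and $l=(l_1,\dots,l_N)\in\Lambda_L^N$, put
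\[
\nu_{ul}=\frac1N\sum_{t=1}^N\nu^0_{i_tl_t}.
\]
The size is polynomial, and $n=|L|^N$ is a square with $n\ge\eps^{-2}$.

If labels $l_i,r_j$ satisfy all edges, then (Y) holds with $T=\{(j,f):f(r_j)=1\}$ and $l(u)=(l_{i_1},\dots,l_{i_N})$.

Suppose now that every labeling satisfies at most a fraction $\delta$ of the edges, and fix $y\in[-1,1]^d$. Put
\[
\bar y_j=E_f\,y(j,f),\qquad \hat y_j(r)=E_f[y(j,f)\mid f(r)=1]-\bar y_j=\frac1\eps E_f[y(j,f)(f(r)-\eps)].
\]
The functions $(f(r)-\eps)/\sqrt{\eps(1-\eps)}$ are orthonormal, so Bessel's inequality gives $\eps\sum_r\hat y_j(r)^2\le1$. Let $E_{j\sim i}$ denote the average over the neighbors of $i$, and put
\[
c_i=E_{j\sim i}\,\bar y_j,\qquad
\Delta_i=\max_l|y^T\nu^0_{il}-c_i|=\max_l\big|E_{j\sim i}\,\hat y_j(\sigma_{ij}(l))\big|.
\]
Give $i$ a label $l_i$ attaining $\Delta_i$. Give $j$ a random label which equals each $r$ with probability at least $\eps\hat y_j(r)^2$. The expected fraction of satisfied edges is at most $\delta$, so
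\[
\delta\ge\eps\,E_iE_{j\sim i}\,\hat y_j(\sigma_{ij}(l_i))^2\ge\eps\,(E_i\Delta_i)^2 .
\]
Hence $E_i\Delta_i\le\eps^2/2$. Also $|c_i|\le1$, and $E_ic_i=\omega^Ty$ by biregularity. The entries of a uniform tuple $u$ are independent, so
\[
E_u\max_l|(\nu_{ul}-\omega)^Ty|\le E_i\Delta_i+E_u\Big|\frac1N\sum_tc_{i_t}-\omega^Ty\Big|\le\frac{\eps^2}2+\frac1{\sqrt N}\le\eps^2 .
\]
Markov's inequality gives (N).

Finally, split every coordinate into $\lceil(nq+1)/\eps^2\rceil$ copies which share its mass equally. This gives \eqref{small} and preserves (Y). It preserves (N) because $y$ can be averaged over the copies.
\end{proof}

In the next two theorems, $\Pi=0$ on $\mathcal U_1$ and $g=h(\xi)-x$, where $h$ is a maximum of linear forms. Let $\val(h)$ be the worst-case expectation of $h$, so that $V_\rho(x)=\rho\val(h)-x$. Suppose that $\val(h)\ge A_1$ in case (Y) and $\val(h)\le A_0$ in case (N), with constants $A_1>\rho A_0$. Choosing $x$ between $\rho A_0$ and $A_1$ and multiplying $g$ by a constant then shows that $\Gap(\rho)$ is NP-hard.

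\begin{thm}\label{box}
Let $s\in[0,1]$ be rational, $K=\R^k$ and $\mathcal U_1=\mathcal U_2=[-s,1]^k\times\{I\}$.
\begin{itemize}
\item[\rm(a)] These instances satisfy {\rm(S$_s$)}, and $\Gap(\rho)$ is NP-hard on them for every fixed $1\le\rho<(2+\tau_s)/(1+\tau_s)$.
\item[\rm(b)] For $s=1$ and even $g$, $\Gap(\rho)$ is NP-hard for every fixed $1\le\rho<(1+\sqrt5)/2$.
\end{itemize}
\end{thm}

\begin{proof}
Condition (S$_s$) holds because $-s[-s,1]\subset[-s,1]$. Take an instance of Lemma \ref{gadget} and a rational $\tau\in(0,1)$. Write $\xi=(Y,Z)\in\R^d\times\R^n$, and put
\[
\alpha=\frac1{1+s},\qquad\beta=\frac{\tau(2-\tau)}{1+s},\qquad
h(Y,Z)=\max_{u\in[n]}\Big\{f_u(Y)+\frac{2\tau}{\sqrt n}|Z_u|\Big\},
\]
where the functions $f_u$ and a constant $B$ are defined by
\begin{align*}
f_u(Y)&=\max_l\,(\beta\omega-\alpha\nu_{ul})^TY,& B&=\beta+\alpha s&&\text{in (a)},\\
f_u(Y)&=\max_l\,\tfrac12|(\nu_{ul}-\omega)^TY|,& B&=1&&\text{in (b)}.
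\end{align*}
Thus $h$ is a maximum of at most $4nq$ rational linear forms. We claim that
\begin{equation}\label{claim}
\val(h)\ge B+2\tau-\eps\ \text{ in case (Y)},\qquad \val(h)\le B+\tau^2+7\sqrt\eps\ \text{ in case (N)}.
\end{equation}

In case (Y), let $y^*$ equal $-s$ on $T$ and $1$ elsewhere. Then $\nu_{u,l(u)}^Ty^*=-s$ and $\omega^Ty^*=1-(1+s)\eps$. So $f_u(y^*)\ge B-\eps$ for all $u$, in both (a) and (b). Let $Y$ be normal with mean $y^*$ and covariance $I$. Independently, let $Z$ be uniform on the $2n$ vectors $\pm\sqrt n\,e_u$. Then $\xi$ has mean $(y^*,0)$ and covariance $I$. Selecting the index $u$ with $Z_u\neq0$ and applying Jensen's inequality in $Y$ gives the first half of \eqref{claim}.

In case (N), let $\xi$ have mean $(y,z)\in[-s,1]^k$ and covariance $I$. Let $J$ be the first index attaining the maximum in $h$. Put $p_u=P(J=u)$ and $\theta=P(J\in\mathcal B(y))$. Since $0<\beta\le\alpha\le1$, \eqref{small} gives
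\[
E\max_u|f_u(Y)-f_u(y)|\le E|\omega^T(Y-y)|+E\Big(\sum_{u,l}\big(\nu_{ul}^T(Y-y)\big)^2\Big)^{1/2}\le2\eps .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
E|Z_J|\le1+\sum_uE\big[1_{\{J=u\}}|Z_u-z_u|\big]\le1+\sum_u\sqrt{p_u}\le1+\sqrt{\eps n}+\sqrt{(1-\theta)n}.
\]
As $n^{-1/2}\le\eps$, we obtain
\begin{equation}\label{sound}
Eh(\xi)\le Ef_J(y)+2\tau\sqrt{1-\theta}+6\sqrt\eps .
\end{equation}

In (b), $f_u(y)\le1$ for all $u$, and $f_u(y)\le\eps$ for $u\notin\mathcal B(y)$. Since $\theta+2\tau\sqrt{1-\theta}\le1+\tau^2$, the claim follows.

In (a), put $w=\omega^Ty\in[-s,1]$. Then $f_u(y)\le\beta w+\alpha s$ for all $u$, and $f_u(y)\le(\beta-\alpha)w+\eps$ for $u\notin\mathcal B(y)$. By \eqref{sound}, $Eh(\xi)\le\Phi(w)+7\sqrt\eps$, where
\[
\Phi(w)=\theta(\beta w+\alpha s)+(1-\theta)(\beta-\alpha)w+2\tau\sqrt{1-\theta}.
\]
For fixed $\theta$ this function is affine in $w$. At the two endpoints,
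\begin{align*}
\Phi(1)&=B-(1-\theta)+2\tau\sqrt{1-\theta}\le B+\tau^2,\\
\Phi(-s)&=B-(1+s)\beta+2\tau\sqrt{1-\theta}\le B+\tau^2 .
\end{align*}
This proves \eqref{claim}.

It remains to choose $\tau$. Put $R(\tau)=(B+2\tau)/(B+\tau^2)$. In (b), $R(\tau)=(1+\sqrt5)/2$ at $\tau=(\sqrt5-1)/2$. In (a) with $s=0$, $R(\tau)=2-\tau/2$, which tends to $2$ as $\tau\to0$. In (a) with $s>0$, we have $B=1-(1-\tau)^2/(1+s)$. At $\tau=\tau_s$, equation \eqref{tau} gives $1+s=(1-\tau)/(1-\tau-\tau^2)$. Hence $B=2\tau-\tau^3$ and
\[
R(\tau_s)=\frac{\tau(2-\tau)(2+\tau)}{\tau(2-\tau)(1+\tau)}=\frac{2+\tau_s}{1+\tau_s}.
\]
By continuity, in each case some rational $\tau\in(0,1)$ has $R(\tau)>\rho$. A sufficiently small $\eps$ in \eqref{claim} completes the proof.
\end{proof}

The hardness persists when the normal range is strictly smaller than $\mathcal U_1$. Indeed, multiply $g$ by $2$ and add a penalty with values in $[0,1]$ on $\mathcal U_1$. Both cases of $\Gap(\rho)$ are preserved. One may take $\mathcal U_2=\{(0,I)\}$ with the (C1) penalty $\|\mu\|_\infty$, or the (C2) penalty with $c=1/k$.

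\begin{thm}\label{supp}
Let $s\in(0,1]$ be rational. For every fixed $1\le\rho<2+1/s$, $\Gap(\rho)$ is NP-hard under {\rm(K$_s$)}, even when $K$ is a parallelotope and $\mathcal U_1=\mathcal U_2$ is a product set.
\end{thm}

\begin{proof}
Take an instance of Lemma \ref{gadget} with $\eps\le s$. Put $c_{ul}=(\nu_{ul}-\omega)/2$ and $M=1+(1-\eps)/s$. For $\xi=(Y,Z)\in\R^d\times\R^{nq}$, define
\begin{gather*}
K=\{(Y,Z):\ \|Y\|_\infty\le1,\ -1\le sZ_{ul}-c_{ul}^TY\le s\ \text{ for all }u,l\},\\
h(Y,Z)=\max_{u,l}\{c_{ul}^TY+Z_{ul}\}.
\end{gather*}
Let $\mathcal U_1$ be given by
\[
E\xi\in K,\qquad\|EZ\|_\infty\le\frac Mn,\qquad\Cov Y=0,\qquad\sum_l\Var Z_{ul}\le\frac{M^2}n\quad(u\in[n]).
\]
Then $-sK\subset K$, the mean set contains $0$, and the covariance set is closed downwards. So (K$_s$) holds.

In case (Y), let $Y$ be the constant vector equal to $1$ on $T$ and $-1$ elsewhere. Then $c_{ul}^TY=\nu_{ul}(T)-\eps\in[-\eps,1-\eps]$, and the upper value is taken at $l=l(u)$. Let $Z=Me_{(J,l(J))}$ with $J$ uniform on $[n]$. For the nonzero coordinate, $sZ_{ul}-c_{ul}^TY=s$. For the others this quantity lies in $[\eps-1,\eps]$. Hence $\xi\in K$. The moment conditions hold as well, so $\val(h)\ge1-\eps+M$.

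In case (N), let $\xi$ be admissible with mean $(y,z)$. Then $Y=y$ almost surely. For $u\notin\mathcal B(y)$, the support constraint gives
\[
c_{ul}^Ty+Z_{ul}\le1+(1+1/s)\,c_{ul}^Ty\le1+(1+1/s)\eps .
\]
For $u\in\mathcal B(y)$, the same term is at most $1+M/n+|Z_{ul}-z_{ul}|$. Moreover,
\[
E\max_{u\in\mathcal B(y),\,l}|Z_{ul}-z_{ul}|\le\Big(\sum_{u\in\mathcal B(y)}\sum_l\Var Z_{ul}\Big)^{1/2}\le M\sqrt\eps .
\]
Thus $\val(h)\le1+3(1+1/s)\sqrt\eps$. The ratio of the two bounds tends to $2+1/s$ as $\eps\to0$.
\end{proof}

Theorems \ref{upper}, \ref{box} and \ref{supp} show that \eqref{rho} is the exact polynomial-time threshold of each class, unless P$=$NP.

\section{GDRC under ellipsoidal and under asymmetric information}
The lower bounds above depend on the shape of the mean set. Suppose instead that the mean sets are concentric homothetic ellipsoids and that the distance between means depends only on the associated norm. This is the setting of the portfolio example in \cite{DHW}. After a linear change of variables,
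\begin{equation}\label{rad}
K=\R^k,\qquad\Pi(\mu,\Sigma)=\phi_0(\|\mu\|_2)+\psi(\Sigma).
\end{equation}
Here $\phi_0$ is nondecreasing, zero on $[0,R_2]$ and finite exactly on $[0,R_1]$, with $0<R_2\le R_1$.

Put $\dir(b)=b/\|b\|_2$ and $\dir(0)=0$. For $\eps>0$ and $N=\lceil\eps^{-2}\rceil$, let $\mathcal M(x)$ consist of the vectors
\[
r\,\dir\Big(\sum_{t=1}^N\dir(b_{i_t}(x))\Big),\qquad i_1,\dots,i_N\in[m],\quad r=R_2(1+\eps)^j\le R_1,\quad j=0,1,\dots
\]

\begin{thm}\label{ptas}
Assume \eqref{rad} and put $\rho=1+3\eps$. Let $\widetilde V(x)$ be the supremum in \eqref{V} restricted to $E\xi\in\mathcal M(x)$. Then $V_1\le\widetilde V\le V_\rho$. Moreover, $\widetilde V(x)$ is the largest value of at most $m^N(1+\log_{1+\eps}(R_1/R_2))$ convex programs of the form \eqref{sys}.
\end{thm}

\begin{proof}
The upper bound is clear. The last assertion holds because \eqref{sys} is exact for a known mean.

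For the lower bound, let $\xi=\mu+\eta$ have moments $(\mu,\Sigma)\in\mathcal U_1$, and let $J$ attain the maximum in $g(\xi)$. Put $\bar b=Eb_J$ and $B=E\|b_J\|_2$. We use Maurey's sampling argument \cite{P}. If $B>0$, draw $N$ indices independently with probabilities $P(J=i)\|b_i\|_2/B$. The average $\hat b$ of the vectors $B\dir(b_{i_t})$ satisfies $E\|\hat b-\bar b\|_2^2\le B^2/N$. Hence some choice has $\|\hat b-\bar b\|_2\le\eps B$, and $e=\dir(\hat b)$ satisfies
\[
\bar b^Te\ge\|\bar b\|_2-2\eps B .
\]
If $B=0$, this holds for any choice of indices.

Let $r$ be the largest grid radius not exceeding $\max\{\|\mu\|_2,R_2\}$. Then $\phi_0(r)\le\phi_0(\|\mu\|_2)$, and
\[
\bar b^T\mu\le(1+\eps)r\|\bar b\|_2\le r\bar b^Te+3\eps rB .
\]
Consequently,
\begin{align*}
Eg(\xi)&\le\frac1\rho E\big[a_J+\rho\,b_J^T(re+\eta)\big]+\frac{3\eps}\rho E\big[a_J+\rho r\|b_J\|_2\big]\\
&\le\frac1\rho Eg\big(\rho(re+\eta)\big)+\frac{3\eps}\rho\max_iEg\big(\rho(r\dir(b_i)+\eta)\big).
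\end{align*}
The vectors $re+\eta$ and $r\dir(b_i)+\eta$ have means in $\mathcal M(x)$ and penalties at most $\Pi(\mu,\Sigma)$. So $Eg(\xi)-\Pi(\mu,\Sigma)\le\widetilde V(x)$.
\end{proof}

In the other direction, the symmetry assumptions of Theorem \ref{upper} cannot be dropped.

\begin{thm}\label{nosym}
For every $\eps\in(0,1)$, $\Gap(k^{1-\eps})$ is NP-hard in each of the following settings.
\begin{itemize}
\item[\rm(a)] $K=\R^k$, $\mathcal U_1$ is a product of boxes, $\mathcal U_2$ is a point, and $H$ is a polyhedral seminorm of $(\mu-\mu',\Sigma-\Sigma')$.
\item[\rm(b)] $K=\R^k_+$, $\mathcal U_1=\mathcal U_2$, the mean lies in a box, and $0\preceq\Sigma\preceq\Sigma_0$.
\end{itemize}
\end{thm}

\begin{proof}
Consider a graph on $[n]$ with a maximum independent set $S$ of size $\alpha$, and let $k=2n$. Write $l\sim j$ for adjacency and $N[j]$ for the closed neighborhood of $j$. By Zuckerman \cite{Z}, it is NP-hard to distinguish $\alpha\ge n^{1-\eps/3}$ from $\alpha\le n^{\eps/3}$. So it suffices to construct $g=h-x$ with $V_\rho(x)=c\rho\alpha-x$ for $1\le\rho\le k$, where $c>0$ is a constant.

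(a) Write $\xi=(Y,Z)$. Let $\mathcal U_1$ be given by $EY=y\in[-n,n]^n$, $EZ=0$ and $\Sigma={\rm Diag}(0,\sigma)$ with $\sigma\in[0,n]^n$. Take $\mathcal U_2=\{(0,0)\}$, $\Pi=k\|y-\sigma\|_1$ and
\[
h(Y,Z)=\max_j\Big(|Z_j|-\sum_{l\in N[j]}Y_l\Big)^+ .
\]
We have $Y=y$ almost surely and $h(y,Z)\le h(\sigma,Z)+\|y-\sigma\|_1$. Since $(|z|-D)^+\le z^2/(4D)$ for $D>0$,
\[
Eh(\sigma,Z)\le\frac14\sum_{j:\,\sigma_j>0}\frac{\sigma_j}{\sum_{l\in N[j]}\sigma_l}\le\frac\alpha4 .
\]
The last step is the weighted Caro--Wei bound. To see it, give the vertices independent exponential clocks with rates $\sigma_j$. The vertices that ring first in their closed neighborhoods form an independent set, and the sum is its expected size. Thus $V_\rho(x)\le\rho\alpha/4-x$ for $\rho\le k$.

Equality is attained with $y=\sigma=n1_S$. Let $Z$ take each value $\pm2ne_j$, $j\in S$, with probability $1/(8n)$, and the value $0$ otherwise.

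(b) Write $\xi=(Y,Z)\ge0$. Take $EY\in[0,n]^n$, $EZ\in[0,1]^n$ and
\[
\Sigma_0=n\begin{pmatrix}I&-I\\-I&I\end{pmatrix},\qquad h(Y,Z)=\max_j\Big(Z_j-\sum_{l\sim j}(Y_l+Z_l)\Big)^+ .
\]
The covariance bound forces $w=Y+Z$ to be constant. The $j$th term can be positive only if $w_j>\sum_{l\sim j}w_l$, and such vertices form an independent set. As $EZ_j\le1$, we get $Eh\le\alpha$. Equality holds for $Z=\alpha e_J$ and $Y=\alpha1_S-Z$ with $J$ uniform on $S$. This law is admissible because $\Cov Z\preceq\alpha I$. Hence $V_\rho(x)=\rho\alpha-x$.
\end{proof}

\section{A numerical example}
The following family can be solved in closed form. It shows, with no complexity assumption, that system \eqref{sys} approaches the factor $5/3$. Let $\xi=(Y,Z)\in\R^n\times\R^n$ with $n\ge2$, and let
\[
\|EY\|_1\le1,\qquad\Cov Y=0,\qquad EZ=0,\qquad\Cov Z=I .
\]
Take $\Pi=0$ on this set and $g=h-x$, where
\[
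h(Y,Z)=\max_u\Big\{f_u(Y)+\frac{|Z_u|}{\sqrt n}\Big\},\qquad f_u(Y)=Y_u-\frac18\sum_jY_j .
\]
For $EY=y$, the worst-case expectation is the maximum of $\sum_u\big(p_uf_u(y)+\sqrt{p_u/n}\big)$ over probability vectors $p$. The upper bound is the Cauchy--Schwarz inequality. For $p>0$ the value is reached by $Z=\pm e_J/\sqrt{p_J}$, where $J$ has law $p$.

This maximum is convex in $y$, so it suffices to consider $y=\pm e_1$. At $-e_1$ it is at most $9/8$. At $e_1$, put $p_1=\sin^2\vartheta$ and $\sin\vartheta_n=n^{-1/2}$. With the other $p_u$ equal, the objective is $\sin^2\vartheta+\cos(\vartheta-\vartheta_n)-1/8$. It is concave in $p_1$ and stationary at $\vartheta=(\pi+\vartheta_n)/3$. Therefore
\[
\val(h)=3\sin^2\frac{\pi+\vartheta_n}3-\frac98 .
\]
In Corollary \ref{sep}, every piece has $\phi^*(b_i)=7/8$. What remains is the problem with known mean zero, whose value is $1$. Hence $\widehat V(0)=15/8$.

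\begin{table}[h]
\caption{The exact value and its safe approximation.}
\vspace{2mm}\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $V_1(0)$ & $\widehat V(0)$ & ratio\\ \hline
$2$ & 1.674 & 1.875 & 1.120\\
$4$ & 1.524 & 1.875 & 1.230\\
$100$ & 1.210 & 1.875 & 1.550\\
$10^4$ & 1.134 & 1.875 & 1.654\\
$\infty$ & $9/8$ & $15/8$ & $5/3$\\ \hline
\end{tabular}
\end{table}

The gap arises because the convex system lets each affine piece have its own worst mean, while a distribution has only one mean. In this example the candidate means can be listed. In the instances of Theorem \ref{box}, deciding whether one mean is bad for many pieces at once is NP-hard.

\section{Conclusion}
We have determined the conservatism that polynomial-time computation forces on the moment-based GDRC. One convex system covers general piecewise linear convex losses, nonseparable distance functions and support information. Its tightness factors \eqref{rho} are optimal unless P$=$NP. For modeling, ellipsoidal mean information permits any fixed accuracy, a symmetric box costs exactly $5/3$, and an asymmetric coupling of mean and covariance permits no constant factor.

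Our lower bounds use losses with many different slope directions, so they do not apply to losses that depend on a single linear form. It would be interesting to find the threshold for such losses under support information. It also remains open whether the factor $3$ can be lowered when the support and the mean set are both coordinate boxes.

\begin{thebibliography}{99}\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).
\bibitem{BBN} A. Ben-Tal, S. Boyd, A. Nemirovski, Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems, Math. Program. 107 (2006).
\bibitem{BBHV} A. Ben-Tal, R. Brekelmans, D. den Hertog, J.-P. Vial, Globalized robust optimization for nonlinear uncertain inequalities, INFORMS J. Comput. 29 (2017).
\bibitem{BGN} A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, 2009.
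\bibitem{BN} A. Ben-Tal, A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, SIAM J. Optim. 12 (2002).
\bibitem{BDNT} D. Bertsimas, X.V. Doan, K. Natarajan, C.-P. Teo, Models for minimax stochastic linear optimization problems with risk aversion, Math. Oper. Res. 35 (2010).
\bibitem{BP} D. Bertsimas, I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, SIAM J. Optim. 15 (2005).
\bibitem{DY} E. Delage, Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, Oper. Res. 58 (2010).
\bibitem{DHW} K. Ding, N. Huang, L. Wang, Globalized distributionally robust optimization problems under the moment-based framework, arXiv:2008.08256, version of August 2020.
\bibitem{DS} I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, Ann. of Math. 162 (2005).
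\bibitem{EOO} L. El Ghaoui, M. Oks, F. Oustry, Worst-case value-at-risk and robust portfolio optimization: a conic programming approach, Oper. Res. 51 (2003).
\bibitem{F} U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).
\bibitem{H} J. H\aa stad, Some optimal inapproximability results, J. ACM 48 (2001).
\bibitem{I} K. Isii, On sharpness of Tchebycheff-type inequalities, Ann. Inst. Statist. Math. 14 (1962).
\bibitem{KSW} D. Kuhn, S. Shafiee, W. Wiesemann, Distributionally robust optimization, Acta Numer. 34 (2025).
\bibitem{LK} J.Y. Li, R.H. Kwon, Portfolio selection under model uncertainty: a penalized moment-based optimization approach, J. Global Optim. 56 (2013).
\bibitem{LX} Y. Li, W. Xing, Globalized distributionally robust optimization based on samples, arXiv:2205.02994.
\bibitem{LCW} F. Liu, Z. Chen, S. Wang, Globalized distributionally robust counterpart, INFORMS J. Comput. 35 (2023).
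\bibitem{M} D. Moshkovitz, Parallel repetition from fortification, Proc. FOCS 2014.
\bibitem{NSU} K. Natarajan, M. Sim, J. Uichanco, Tractable robust expected utility and risk models for portfolio optimization, Math. Finance 20 (2010).
\bibitem{NSFK} V.A. Nguyen, S. Shafiee, D. Filipovi\'c, D. Kuhn, Mean-covariance robust risk measurement, arXiv:2112.09959.
\bibitem{P} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\bibitem{R} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).
\bibitem{S} H. Scarf, A min-max solution of an inventory problem, in: Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958.
\bibitem{UPN} B. Unluturk, D. Padmanabhan, K. Natarajan, On completely positive and semidefinite programs for moment bounds on maximum of random quadratics, arXiv:2610.19684.
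\bibitem{Z} D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory Comput. 3 (2007).
\end{thebibliography}
\end{document}
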